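# Short proofs for the fast approximation of orthogonal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rusu and Rosasco approximate an orthogonal matrix by a short product of plane rotations and reflectors. Their main theorem identifies the best single factor and gives its score in closed form. We prove this theorem from one sum-of-squares identity and the Cauchy–Schwarz inequality in the plane. The proof needs neither the solution of the Procrustes problem nor formulas for the singular values. We also give short proofs of their four error bounds. One of these bounds rested on an inequality that fails in high dimension, and we prove it in a stronger form.

## 1 Introduction

A dense orthogonal matrix of size $d$ costs $O(d^2)$ operations to apply, while a product of $g$ transformations that each act on two coordinates costs $6g$. Givens elimination produces an exact factorization with $d(d-1)/2$ factors [6], and a generic matrix cannot be approximated closely with far fewer [5]. It is therefore important to choose each factor well.

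Rusu and Rosasco [8] choose the factors greedily among rotations and reflectors. Their algorithm rests on their Theorem 1, which solves the problem for one factor. The optimality part of that theorem goes back to Rusu and Thompson [9]. Both papers obtain it from the solution of the orthogonal Procrustes problem [10], for which an algebraic proof is given in [7]. The score is then evaluated separately, from nested radicals for the singular values of a $2\times2$ matrix.

Our observation is that the two tasks are one: the identity that evaluates the score also proves that no transformation does better. The ingredients are classical. The splitting of a $2\times2$ matrix into a rotation part and a reflector part is described in [2] and, geometrically, in [4]. Explicit $2\times2$ polar factors are given in [11], and the best plane rotation is computed without a singular value decomposition (SVD) in [1]. What we contribute is the shorter route to the theorem, together with self-contained proofs of the error bounds of [8].

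Section 2 states the main theorem, Section 3 states the error bounds, and Section 4 compares the proofs with the earlier ones. The theorems are numbered as in [8], and the supplementary materials contain their complete proofs.

## 2 The main theorem

Let $d\ge2$. Matrices are real, $\langle \mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^T\mathbf B)$, and $\|\mathbf A\|_*$ is the sum of the singular values of $\mathbf A$.

### 2.1 The building blocks

For $i<j$, an *extended orthogonal Givens transformation* $\mathbf G_{ij}$ agrees with the $d\times d$ identity outside the $2\times2$ block on rows and columns $i,j$. That block is a rotation or a reflector,

$$
\tilde{\mathbf G}_{ij}=\begin{bmatrix}c&-s\\ s&c\end{bmatrix}
\quad\text{or}\quad
\tilde{\mathbf G}_{ij}=\begin{bmatrix}c&s\\ s&-c\end{bmatrix},
\qquad c^2+s^2=1. \tag{1}
$$

These are exactly the orthogonal $2\times2$ matrices. To a $d\times d$ matrix $\mathbf Z$ and a pair $i<j$ we attach a block and two plane vectors,

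$$
\mathbf Z_{\{i,j\}}=\begin{bmatrix}Z_{ii}&Z_{ij}\\ Z_{ji}&Z_{jj}\end{bmatrix},
\qquad
\mathbf z_\pm=(Z_{ii}\pm Z_{jj},\ Z_{ji}\mp Z_{ij}). \tag{2}
$$

### 2.2 The greedy step

When all factors but one are held fixed, the squared approximation error has the form $\|\mathbf L-\mathbf G_{ij}\mathbf N\|_F^2$.

**Theorem 1 (The best single factor [8, 9]).** *For $d\times p$ matrices $\mathbf L$ and $\mathbf N$, put $\mathbf Z=\mathbf L\mathbf N^T$ and $C_{ij}=\|\mathbf Z_{\{i,j\}}\|_*-\operatorname{tr}\mathbf Z_{\{i,j\}}$. Then*

$$
C_{ij}=\begin{cases}
\sqrt{(Z_{ii}+Z_{jj})^2+(Z_{ij}-Z_{ji})^2}-Z_{ii}-Z_{jj},&\det\mathbf Z_{\{i,j\}}\ge0,\\[3pt]
\sqrt{(Z_{ii}-Z_{jj})^2+(Z_{ij}+Z_{ji})^2}-Z_{ii}-Z_{jj},&\det\mathbf Z_{\{i,j\}}<0.
\end{cases} \tag{3}
$$

*Suppose that $(i^\star,j^\star)$ maximizes $C_{ij}$ over $i<j$, and that $\mathbf V_1\mathbf S\mathbf V_2^T$ is any SVD of $\mathbf Z_{\{i^\star,j^\star\}}$. Then the transformation on this pair with block $\mathbf V_1\mathbf V_2^T$ minimizes $\|\mathbf L-\mathbf G_{ij}\mathbf N\|_F^2$ over all pairs and all blocks (1).*

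The idea is that a rotation interacts with $\mathbf Z_{\{i,j\}}$ only through $\mathbf z_+$, and a reflector only through $\mathbf z_-$. The longer of these two vectors has length $\|\mathbf Z_{\{i,j\}}\|_*$, and the sign of the determinant says which one it is.

**Remark 1 (Computing the factor).** The proof also yields an optimal block without an SVD. If the determinant is nonnegative, take the rotation with $(c,s)=\mathbf z_+/\|\mathbf z_+\|_2$. Otherwise take the reflector with $(c,s)=\mathbf z_-/\|\mathbf z_-\|_2$. The denominator vanishes only when $\mathbf Z_{\{i,j\}}=\mathbf 0$, and then every block is optimal for that pair.

## 3 Analysis of the approximation error

Let $\mathcal F_g$ be the set of products of $g$ transformations (1). It contains all shorter products, since a factor may be the identity.

In Theorems 2 and 3 we use the model of [8]. The matrix $\mathbf U$ is obtained from a Haar distributed orthogonal matrix $\mathbf H$ by changing the signs of columns to make the diagonal positive. Changing the signs of rows gives the same law. The approximation $\bar{\mathbf U}$ minimizes $\|\mathbf U-\bar{\mathbf U}\|_F$ over $\mathcal F_g$.

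**Theorem 2 (A bound for $d/2$ factors).** *Let $g=\lfloor d/2\rfloor$. For every $K>0$ and all sufficiently large $d$,*

$$
\mathbb E\|\mathbf U-\bar{\mathbf U}\|_F^2\le 2d-K\sqrt d .
$$

**Theorem 3 (A bound for any number of factors).** *For every $d\ge2$ and $0\le g\le d(d-1)/2$,*

$$
\mathbb E\|\mathbf U-\bar{\mathbf U}\|_F^2\le 2(d-\lfloor r\rfloor)-2\sqrt{\frac{2(d-\lfloor r\rfloor)}{\pi}},
\qquad r=d-\frac{1+\sqrt{(2d-1)^2-8g}}2 .
$$

In [8], Theorem 2 is stated with $K=\sqrt{2\pi}$, and Theorem 3 is stated for large $d$. Both of our proofs construct explicit products. A greedy step never increases the error, so the bounds also hold for the greedy algorithm started from these products. We make no claim about other starting points.

**Remark 2 (Fixed pairs are not enough).** The proof of Theorem 2 in [8] fixes a partition of the indices into pairs and uses the inequality

$$
\mathbb E\|\mathbf U_{\{i,j\}}\|_*\ge\frac\pi2\,\mathbb E\operatorname{tr}\mathbf U_{\{i,j\}} .
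$$

After multiplication by $\sqrt d$, the left side tends to $(2-2^{-1/2})\sqrt\pi\approx2.29$ and the right side to $\sqrt{2\pi}\approx2.51$. The inequality thus fails for large $d$. We let the pairs depend on $\mathbf U$.

### 3.1 Other measures of the error

The last two results are deterministic. Write $\operatorname{off}(\mathbf U)^2=\sum_{t\ne q}U_{tq}^2$.

**Theorem 4 (The off-diagonal entries [8]).** *Let $\mathbf U$ be orthogonal with $\det\mathbf U_{\{i,j\}}\ge0$, and let $\mathbf G_{ij}$ minimize $\|\mathbf U-\mathbf G_{ij}\|_F$ for this pair. Then*

$$
\operatorname{off}(\mathbf U\mathbf G_{ij}^T)^2\le\operatorname{off}(\mathbf U)^2+\tfrac12\big((U_{ii}-U_{jj})^2-(U_{ij}-U_{ji})^2\big).
$$

**Theorem 5 (The operator norm [8]).** *Let $\mathbf U$ and $\bar{\mathbf U}$ be orthogonal, with columns $\mathbf u_t$ and $\bar{\mathbf u}_t$, and suppose that $\epsilon=\min_t\mathbf u_t^T\bar{\mathbf u}_t\ge0$. Then*

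$$
\|\mathbf U-\bar{\mathbf U}\|_2\le1-\epsilon+\sqrt{(d-1)(1-\epsilon^2)} .
$$

*The right side is at most $2$ when $\epsilon\ge(d-2)/d$.*

## 4 Comparison with the earlier proofs

### 4.1 The main theorem

All the proofs begin by reducing to a $2\times2$ block $\mathbf A$. After that, the proof in [8] takes four steps:

1. It invokes the solution of the Procrustes problem.
2. It writes each singular value as a nested radical.
3. It denests the radicals to reach $\|\mathbf A\|_*^2=\|\mathbf A\|_F^2+2|\det\mathbf A|$.
4. It rewrites this expression as a sum of two squares.

Known material already shortens this argument. Steps 2 and 3 can be replaced by squaring the sum of the singular values, as [8] does in proving its Theorem 4. Step 1 can be proved by passing to singular vector coordinates and applying a trace inequality, as in [7]. This still leaves two separate arguments, one for optimality and one for the score.

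Our proof removes step 1 as well. The two squares in step 4 are the squares of the coefficients of $c$ and $s$ in the inner product being maximized, so Cauchy–Schwarz turns the formula for the score into the optimality statement. The theorem was elementary to begin with, and the saving should be read on that scale. What remains is three displayed lines that cite nothing beyond the existence of the SVD, which the statement itself uses.

### 4.2 The error bounds

Theorem 2 needs a different construction, for the reason given in Remark 2. We use signed swaps chosen by the standard greedy assignment rule. We also use the Gaussian limit for Haar entries, which goes back to Borel [3] and whose short proof we include.

For Theorem 3 we keep the partial Givens elimination of [8]. Reflectors absorb the additional diagonal sign matrix used there, and an exact inequality replaces the Gaussian approximation.

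Theorem 4 follows from (3) without an auxiliary minimization. Theorem 5 needs neither Gershgorin's theorem nor the spectral theory of normal matrices.

## 5 Conclusions

The greedy step of Rusu and Rosasco amounts to choosing the longer of two plane vectors and normalizing it. This one fact gives the score, the optimal factor and the proof of optimality. The error bounds also have short proofs, and the bound for $d/2$ factors holds with any constant. It would be useful to have comparable bounds for the greedy algorithm started from the identity.

## Supplementary materials

**Proof of Theorem 1.** Fix $i<j$ and an SVD $\mathbf A=\mathbf Z_{\{i,j\}}=\mathbf V_1\operatorname{diag}(s_1,s_2)\mathbf V_2^T$. Expanding the squared lengths of the vectors (2), and using $\|\mathbf A\|_F^2=s_1^2+s_2^2$ and $|\det\mathbf A|=s_1s_2$, we get

$$
\|\mathbf z_\pm\|_2^2=\|\mathbf A\|_F^2\pm2\det\mathbf A\le(s_1+s_2)^2, \tag{4}
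$$

with equality when $\pm\det\mathbf A\ge0$. The equality case is (3).

For a block (1), take the sign $+$ if it is a rotation and $-$ if it is a reflector. By Cauchy–Schwarz and (4),

$$
\langle\tilde{\mathbf G}_{ij},\mathbf A\rangle=(c,s)\cdot\mathbf z_\pm\le s_1+s_2=\langle\mathbf V_1\mathbf V_2^T,\mathbf A\rangle. \tag{5}
$$

Finally, since $\|\mathbf G_{ij}\mathbf N\|_F=\|\mathbf N\|_F$,

$$
\|\mathbf L-\mathbf N\|_F^2-\|\mathbf L-\mathbf G_{ij}\mathbf N\|_F^2
=2\langle\mathbf G_{ij}-\mathbf I,\mathbf Z\rangle
=2\big(\langle\tilde{\mathbf G}_{ij},\mathbf A\rangle-\operatorname{tr}\mathbf A\big). \tag{6}
$$

By (5), this decrease is at most $2C_{ij}$, with equality for the orthogonal block $\mathbf V_1\mathbf V_2^T$. A pair with the largest $C_{ij}$ is therefore optimal. $\blacksquare$

**Proof of Theorem 2.** For orthogonal $\mathbf V$ we have $\|\mathbf U-\mathbf V\|_F^2=2d-2\langle\mathbf V,\mathbf U\rangle$, so we look for $\mathbf V\in\mathcal F_g$ with a large inner product. Fix $n$. For an $n\times n$ matrix $\mathbf B$, put $f(\mathbf B)=\max_\tau\sum_t|B_{\tau(t),t}|$, where $\tau$ ranges over permutations.

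Fix $\lfloor d/(2n)\rfloor$ disjoint groups of $2n$ indices, each split into halves $I$ and $J$. In each group, pair $I$ with $J$ by a permutation that attains $f(\mathbf U_{I\times J})$. On each pair $\{i,j\}$, use the orthogonal block whose diagonal is zero and whose other entries are $\pm1$, with the signs of $U_{ij}$ and $U_{ji}$.

There are at most $d/2$ pairs, so the product $\mathbf V$ of these transformations lies in $\mathcal F_g$. The pairs are disjoint. Hence each pair contributes $|U_{ij}|+|U_{ji}|$ to $\langle\mathbf V,\mathbf U\rangle$, and each unpaired index $t$ contributes $U_{tt}\ge0$. The function $f$ ignores signs, and Haar measure is invariant under row and column permutations. Therefore

$$
\mathbb E\langle\mathbf V,\mathbf U\rangle\ge\lfloor d/(2n)\rfloor\;\mathbb Ef(\mathbf H_n), \tag{7}
$$

where $\mathbf H_n$ is the leading $n\times n$ block of $\mathbf H$.

Let $\mathbf X$ be a $d\times n$ standard Gaussian matrix. The matrix $\mathbf X(\mathbf X^T\mathbf X)^{-1/2}$ has orthonormal columns, and its law is invariant under left multiplication by orthogonal matrices. It is thus distributed as the first $n$ columns of $\mathbf H$. By the law of large numbers, $\mathbf X^T\mathbf X/d\to\mathbf I$. So $\sqrt d\,\mathbf H_n$ converges in law to an $n\times n$ standard Gaussian matrix $\mathbf X_n$.

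Let the columns of $\mathbf X_n$ choose rows in turn, each taking the unused row in which its entry has the largest absolute value. The columns are independent, so $\mathbb Ef(\mathbf X_n)\ge\mu_n+\dots+\mu_1$, where $\mu_l$ is the expected maximum of the absolute values of $l$ independent standard Gaussians. Since $f$ is continuous, nonnegative and homogeneous, Fatou's lemma and (7) give

$$
\liminf_{d\to\infty}\frac{2\,\mathbb E\langle\mathbf V,\mathbf U\rangle}{\sqrt d}\ge\frac{\mu_1+\dots+\mu_n}{n}.
$$

As $\mu_l\to\infty$, the right side exceeds $K$ for a suitable $n$. $\blacksquare$

**Proof of Theorem 3.** Put $k=\lfloor r\rfloor$ and $m=d-k$. The number $r\in[0,d-1]$ is the smaller root of $x(2d-1-x)/2=g$, so $\sum_{t=1}^k(d-t)\le g$. Hence $\mathcal F_g$ contains every product

$$
\mathbf V=(\mathbf G_{1,2}\cdots\mathbf G_{1,d})\cdots(\mathbf G_{k,k+1}\cdots\mathbf G_{k,d}).
$$

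Apply the transposed factors to $\mathbf U$ one after another, on the left. Choose $\mathbf G_{t,j}$ as the rotation that turns the current entries $(a,b)$ in positions $(t,t)$ and $(j,t)$ into $(\sqrt{a^2+b^2},0)$, taking the identity if $a=b=0$. By induction, column $t$ equals $\mathbf e_t$ after the $t$-th bracket: it is a unit vector orthogonal to $\mathbf e_1,\dots,\mathbf e_{t-1}$, its $t$-th entry is nonnegative, and its later entries vanish. Thus the columns of $\mathbf V$ satisfy $\mathbf v_t=\mathbf u_t$ for $t\le k$, and $\mathbf V$ depends only on the first $k$ columns of $\mathbf H$.

For $j>k\ge1$, the last factor involving the index $j$ is $\mathbf G_{k,j}$. Replacing it by the reflector with the same $(c,s)$ negates $\mathbf v_j$ and changes no other column. We can therefore make every $\mathbf u_j^T\mathbf v_j$ nonnegative at no cost. When $k=0$, we have $\mathbf V=\mathbf I$ and these numbers are nonnegative already. In both cases,

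$$
\|\mathbf U-\bar{\mathbf U}\|_F^2\le2m-2\sum_{j>k}|\mathbf u_j^T\mathbf v_j|. \tag{8}
$$

Condition on the first $k$ columns of $\mathbf H$, and let $j>k$. Up to signs, $\mathbf v_j$ is a fixed unit vector in their $m$-dimensional orthogonal complement, and $\mathbf u_j$ is uniform on the unit sphere of that complement. Each of the $m$ terms in the sum therefore has mean $\mathbb E|x_1|$, where $\mathbf x$ is uniform on the unit sphere of $\mathbb R^m$. The length and direction of a standard Gaussian vector $\mathbf y\in\mathbb R^m$ are independent, so

$$
\sqrt{2/\pi}=\mathbb E|y_1|=\mathbb E\|\mathbf y\|_2\;\mathbb E|x_1|\le\sqrt m\;\mathbb E|x_1| .
$$

Taking expectations in (8) gives the bound $2m-2\sqrt{2m/\pi}$. $\blacksquare$

**Proof of Theorem 4.** For an orthogonal matrix, $\operatorname{off}^2$ equals $d$ minus the sum of the squared diagonal entries. Passing from $\mathbf U$ to $\mathbf U\mathbf G_{ij}^T$ changes the diagonal only in positions $i$ and $j$. By (4)–(6) with $\mathbf L=\mathbf U$ and $\mathbf N=\mathbf I$, the two new entries have sum $\langle\tilde{\mathbf G}_{ij},\mathbf U_{\{i,j\}}\rangle=\|\mathbf z_+\|_2$. Their squares thus add up to at least $\frac12\|\mathbf z_+\|_2^2$, and $\operatorname{off}^2$ increases by at most

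$$
U_{ii}^2+U_{jj}^2-\tfrac12\|\mathbf z_+\|_2^2=\tfrac12\big((U_{ii}-U_{jj})^2-(U_{ij}-U_{ji})^2\big).\qquad\blacksquare
$$

**More on Remark 2.** The nuclear norm ignores column signs, so $\|\mathbf U_{\{i,j\}}\|_*=\|\mathbf H_{\{i,j\}}\|_*$, while $\operatorname{tr}\mathbf U_{\{i,j\}}=|H_{ii}|+|H_{jj}|$. As in the proof of Theorem 2, $\sqrt d\,\mathbf H_{\{i,j\}}$ converges in law to a standard Gaussian block. Its entries have second moment $1$, so the expectations we need converge too.

For a Gaussian block, $\mathbf z_+$ and $\mathbf z_-$ are independent with law $\mathcal N(\mathbf 0,2\mathbf I)$. Each has length greater than $t$ with probability $e^{-t^2/4}$. By (4), the nuclear norm is the larger of the two lengths. Hence

$$
\sqrt d\;\mathbb E\|\mathbf U_{\{i,j\}}\|_*\to\int_0^\infty\big(2e^{-t^2/4}-e^{-t^2/2}\big)\,dt=(2-2^{-1/2})\sqrt\pi ,
$$

whereas $\frac\pi2\sqrt d\;\mathbb E\operatorname{tr}\mathbf U_{\{i,j\}}\to\frac\pi2\cdot2\sqrt{2/\pi}=\sqrt{2\pi}$. $\square$

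**Proof of Theorem 5.** Split $\mathbf U^T\bar{\mathbf U}=\mathbf D+\mathbf E$ into its diagonal and off-diagonal parts, so that $\|\mathbf I-\mathbf D\|_2=1-\epsilon$. Row $t$ of $\mathbf E$ vanishes in position $t$ and has squared norm at most $1-\epsilon^2$. For a unit vector $\mathbf x$, Cauchy–Schwarz in each row gives

$$
\|\mathbf E\mathbf x\|_2^2\le(1-\epsilon^2)\sum_{t=1}^d(1-x_t^2)=(d-1)(1-\epsilon^2).
$$

The bound follows from $\|\mathbf U-\bar{\mathbf U}\|_2=\|\mathbf I-\mathbf D-\mathbf E\|_2\le\|\mathbf I-\mathbf D\|_2+\|\mathbf E\|_2$. It decreases in $\epsilon$ on $[0,1]$ and equals $2$ at $\epsilon=(d-2)/d$. $\blacksquare$
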